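# Optimal Power Flow Pursuit Through Jumps: A Sharp Count of the Irregular Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global optimum of a time-varying alternating-current optimal power flow (ACOPF) problem has kinks where the binding limits change, and it jumps between local optima. One linear load ramp can cause exponentially many jumps. We show that a small random perturbation of the cost, drawn once, makes the expected number of these events polynomial, without convexity or a Polyak–Łojasiewicz inequality. For a smooth objective on an $n$-dimensional box, such as the augmented Lagrangian of ACOPF, the expected number over a horizon $T$ is $O(n^2L^2T/\sigma^2)$, where $L$ bounds the derivatives of the data and $\sigma$ is the size of the perturbation. For small $\sigma$, this bound is attained up to a constant factor. Under moving non-convex constraints, a polynomial bound holds for the events at which the constraint gradients are well conditioned. On a box, the global optimum can be followed at every sample, across all jumps, with an expected number of global solves that is logarithmic in the sampling rate.

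**Index Terms.** Time-varying optimization, non-convex optimization, smoothed analysis, power system analysis computing.

## I. Introduction

Solar and wind generation can change within seconds, so a computed dispatch soon becomes stale. This has motivated on-line methods that follow the solution of the ACOPF problem as its data move [1]–[3]. Liu, Bellon, Simonetto, Takáč, and Mareček [1] do so on the non-convex model itself. They bound the tracking error of coordinate descent on an augmented Lagrangian, provided that a Polyak–Łojasiewicz (PL) inequality holds around a local minimizer at all times and that the iterates stay near it.

They also list the behaviors that obstruct path-following. The trajectory of optimal solutions may lose smoothness, jump, or change dimension, and such events may accumulate. The list leaves open how often these events occur, and whether an on-line method can tell when one is near. If the global optimum keeps moving to a different basin, following a local minimizer says little about it.

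In this article, we answer both questions for costs that are slightly random. First, we count the events. For an arbitrary smooth objective on a box, the worst-case expected number is
$$\Theta\!\left(n^2L^2T/\sigma^2\right)$$
for small $\sigma$, and the upper bound holds for every $\sigma\le 1/2$ (Theorems V.5 and VII.1). The count includes jumps of every size and does not depend on the number of local minima. A polynomial bound extends to moving non-convex constraints. To our knowledge, earlier polynomial bounds of this kind concern only convex or discrete problems.

Second, we give a certificate that no jump can occur during a prescribed time. It yields an algorithm that is globally optimal, to any given accuracy, at every sample. With sampling period $\tau$, the algorithm makes $O(n^2L^2T\sigma^{-2}\log(1/\tau))$ global solves in expectation, whereas repeated solving makes $T/\tau$.

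*Remark 1.* With hard non-linear constraints, we count only the events at which the constraint gradients are well conditioned. Proposition VII.2 shows that some such restriction is necessary when only the cost is perturbed. We do not bound the cost of one global solve, which is NP-hard in the worst case [4]. The instances attaining our bound are smooth programs, and we do not claim that power networks attain it.

## II. The Problem

Consider a network with $N$ buses and admittance matrix $Y$, in which each bus has at most $p$ neighbors. Time $t$ ranges over $[0,T]$. The variables are the voltages $V_i\in\mathbb C$, one of which is fixed as a reference, and the generated powers $P_i,Q_i$, which are zero outside a set $\mathcal G$ of generators. Given loads $P_{\ell,i}(t),Q_{\ell,i}(t)$ and available powers $P_{\mathrm{av},i}(t)$, the ACOPF problem is
$$
\begin{aligned}
\min\ &\textstyle\sum_{i\in\mathcal G} f_i(P_i,Q_i,t)\\
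\text{s.t. }&V_i\,\overline{(YV)_i}=P_i-P_{\ell,i}(t)+\mathrm j\,(Q_i-Q_{\ell,i}(t)),\\
&V_{\min}^2\le |V_i|^2\le V_{\max}^2,\\
&0\le P_i\le P_{\mathrm{av},i}(t),\quad P_i^2+Q_i^2\le \bar S_i^2\quad(i\in\mathcal G).
\end{aligned}\tag{1}
$$

Pursuit methods usually move the network constraints into the objective. The augmented Lagrangian of [1] is a quartic polynomial in $O(N)$ variables, subject to bounds on individual variables. We treat its multipliers as given Lipschitz functions of time and confine every variable to a bounded interval. Moving intervals can be made constant, for instance by writing $P_i=P_{\mathrm{av},i}(t)(1+x_i)/2$. The result is a non-convex objective on a fixed box.

### A. A Perspective on the Problem

After scaling, both formulations minimize a function $f(x,t)$ over
$$
\mathcal S_t=\{x\in[-2,2]^n:\ g_i(x,t)=0\ (i\in\mathcal E),\ \ g_i(x,t)\le0\ (i\in\mathcal I)\},
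$$
with finite index sets $\mathcal E$ and $\mathcal I$. In the *box form*, the only constraints are $\pm x_j-1\le0$. Derivatives are taken in $x$, vectors carry the Euclidean norm $|\cdot|$, and multilinear maps carry the operator norm.

**Assumption II.1.** Each $\mathcal S_t$ is non-empty and lies in $[-1,1]^n$. On $[-2,2]^n\times[0,T]$, the functions $f,g_i$ are continuous and are $C^3$ in $x$. For some $L\ge1$, their derivatives of orders one to three have norm at most $L$, and $g_i,\nabla g_i,\nabla f$ are $L$-Lipschitz in $t$.

For either formulation of ACOPF with quadratic costs, $L$ is polynomial in $N$, the magnitudes of the coefficients, and their rates of change.

The Hessians need not be Lipschitz in time. However, for $x\in[-\frac32,\frac32]^n$ and $h=|\theta-t|\le\frac14$,
$$
\|\nabla^2 f(x,\theta)-\nabla^2f(x,t)\|\le3L\sqrt h, \tag{2}
$$
and likewise for $g_i$. Indeed, each Hessian applied to a unit vector is within $L\sqrt h/2$ of the difference quotient of the gradient with step $\sqrt h$. The two quotients differ by at most $2L\sqrt h$.

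We now perturb the cost. Fix a $C^2$ probability density $\varrho_0$ on $\mathbb R$, supported in $[-1,1]$, with $\varrho_0(0)>0$. Let $0<\sigma\le\frac12$, and let $\omega=(a,c)\in\mathbb R\times\mathbb R^n$ have independent entries with density $\sigma^{-1}\varrho_0(\cdot/\sigma)$. We study
$$
\min_{x\in\mathcal S_t}\ F(x,t):=f(x,t)+\tfrac a2|x|^2+c^Tx. \tag{3}
$$
The vector $\omega$ is drawn once for the whole horizon, and the data do not depend on it. The constraints are unchanged, and a solution of (3) is within $3n\sigma$ of optimal for $f$. From now on, *minimizer* means global minimizer. Constants in $O(\cdot)$ depend only on $\varrho_0$.

## III. Time-Varying Non-Convex Optimization: A Quantitative Inventory of Behaviors

An inequality is *binding* at a minimizer if its multiplier is positive. A time in $(0,T)$ is *regular* if the following hold throughout a neighborhood of it:

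- Problem (3) has a unique minimizer $x(t)$, which is continuous in $t$.
- The active constraint gradients at $x(t)$ are linearly independent.
- The set of binding inequalities is constant.
- The Hessian of the Lagrangian is positive definite on the common kernel of the gradients of the equalities and the binding inequalities.

All other times in $(0,T)$ are *irregular*. Near a regular time, the minimizer and its multipliers solve a non-singular square system. The trajectory is therefore smooth for smooth data, and analytic for analytic data. For such data, every loss of smoothness, loss of continuity, or change of dimension in the inventory of [1] occurs at an irregular time.

Fix $\gamma\in(0,1)$. A point $x\in\mathcal S_t$ is *qualified* if the gradients indexed by
$$
J(x,t)=\mathcal E\cup\{i\in\mathcal I: g_i(x,t)\ge-\gamma\}
$$
are linearly independent and form a matrix whose least singular value exceeds $\gamma$. An empty family meets this condition. A time is *qualified* if all its minimizers are. Nothing is required of the other feasible points. In the box form we take $\gamma=\frac12$, and then every time is qualified.

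Let $Z$ be the number of qualified irregular times. Its expectation is understood as an outer expectation. Table I summarizes our results.

**Table I.** The number of irregular times in the worst case.

| Problem | Perturbation | Irregular times |
|---|---|---|
| ACOPF on a star | none | exponentially many |
| Box form | $c$ only | no bound in terms of $n,L,T,\sigma$ |
| Box form | $(a,c)$ | $\Theta(n^2L^2T/\sigma^2)$ expected, for small $\sigma$ |
| General, qualified times | $(a,c)$ | at most $\mathrm{poly}(n,L,1/\gamma)\,T/\sigma^2$ expected |
| General, all times | $(a,c)$ | can be exponentially many |

Three lines of earlier work bear on this count.

### A. Genericity

Jongen, Jonker, and Twilt [5] classified the critical points of generic one-parameter programs; see also [6]. Bellon et al. [7] classified the behaviors of time-varying semidefinite programs. These results give isolation or finiteness of the irregular times, but no polynomial bound. Even a parametric linear program can have exponentially many breakpoints [8].

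### B. Smoothed Analysis of Solution Paths

After a random perturbation, polynomial bounds are known for parametric linear programs [9], [10], for the Lasso [11], and for Pareto curves of binary problems [12]. These arguments rely on convexity or on a fixed separation between feasible points. Problem (3) has neither, since two competing local minimizers can be arbitrarily close.

### C. Stability of Perturbed Minimizers

Suggala and Netrapalli [13] bound the expected displacement of a non-convex minimizer on a fixed domain under a random linear term. This controls large jumps. It does not control small jumps or kinks, and Proposition VII.2 shows that linear noise alone cannot.

Our argument borrows two ideas. The margin defined below is a continuous analogue of the winner gap of Beier and Vöcking [14]. Integrating a Jacobian over the set of minimizers is the Alexandrov–Bakelman–Pucci technique [15]. A related geometric result is the theorem of Li and Nirenberg [16] that the cut locus of a $C^{2,1}$ boundary has locally finite area.

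## IV. The Approach Elaborated: A Certificate and a Dyadic Algorithm

Fix $t$ and omit it from the notation. Let $x$ be a minimizer with linearly independent active gradients, and let $I$ be its set of active inequalities. Let $G$ have rows $\nabla g_i(x)^T$ for $i\in\mathcal E\cup I$. The multipliers $\lambda$ satisfy $\nabla F(x)+G^T\lambda=0$, and the Hessian of the Lagrangian is
$$
H=\nabla^2F(x)+\sum_{i\in\mathcal E\cup I}\lambda_i\nabla^2g_i(x).
$$
Put $\beta=1$ in the box form and $\beta=1/(2nL)$ otherwise. Define
$$
D_x(y)=\tfrac12|y-x|^2-\beta\sum_{i\in I}\nabla g_i(x)^T(y-x),
$$
$$
B_x=\mathrm{Id}+\beta\sum_{i\in I}\nabla^2g_i(x),\qquad v_x=\Big(1,\,-x-\beta\sum_{i\in I}\nabla g_i(x)\Big).
$$
Since $|I|\le n$, Taylor's formula gives, for all $y\in\mathcal S_t$,
$$
D_x(y)\ge\tfrac14|y-x|^2+\beta\sum_{i\in I}|g_i(y)|,\qquad B_x\succeq\tfrac12\mathrm{Id},\qquad |v_x|_\infty\le2. \tag{4}
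$$
In the box form, these bounds hold because the active constraints are affine and involve distinct coordinates.

Replacing $\omega$ by $\omega+rv_x$ adds $rD_x$ and a constant to $F$. The point $x$ remains stationary, and
$$
\lambda_i\mapsto\lambda_i+\beta r\quad(i\in I),\qquad H\mapsto H+rB_x. \tag{5}
$$
For $r\ge0$, it also remains a minimizer, by (4).

Define the *margin* $s$, the *curvature* $\nu$, and the *clearance* $\kappa$ by
$$
\begin{aligned}
s&=\max\{r\in[0,1]: x\text{ minimizes }F-rD_x\text{ on }\mathcal S_t\},\\
\nu&=\max\{r\in[0,1]: H-rB_x\succeq0\text{ on }\ker G\},\\
\kappa&=s\nu .
\end{aligned}
$$
The second-order necessary condition and (5) give $s\le\nu$. If $s>0$, then $x$ is the only minimizer. Hence $\kappa=\kappa(t)$ is well defined at every qualified time, and it vanishes when there are several minimizers.

We use the product $s\nu$ because it has two matching properties. The probability that $\kappa\le\varepsilon$ is $O(\varepsilon)$, and the minimizer persists for a time proportional to $\kappa$.

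In the box form, this suggests the following procedure. Let $T$ be an integer, let $\tau\le\frac12$ be a power of two, and let $\varepsilon\in(0,\frac12]$ be the target accuracy. The samples are the multiples of $\tau$ in $[0,T)$. Put $M=3L$ and $K=2304L^2$, and write
$$
\Gamma_\theta(z)=\mathrm{Proj}_{[-1,1]^n}\big(z-\nabla F(z,\theta)/M\big).
$$
A *global solve* returns a minimizer of (3) for a given time and given coefficients $(a,c)$.

> **Algorithm 1: Dyadic pursuit.** Run Cover$(t,1)$ for $t=0,\dots,T-1$. The procedure Cover$(t,h)$ handles the block $[t,t+h)$.
>
> 1. Find a minimizer $x$ at time $t$ by a global solve. If $h=\tau$, output $x$ and return.
> 2. Compute $\nu$. Accept the block if $\nu\ge Kh$ and $x$ minimizes $F(\cdot,t)-(Kh/\nu)D_x$. This takes at most one more global solve.
> 3. If the block is accepted, set $z=x$. At each sample $\theta$ of the block, apply $z\leftarrow\Gamma_\theta(z)$ exactly $\lceil(2M/\nu)\ln(1/\varepsilon)\rceil$ times, and output $z$.
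> 4. Otherwise, run Cover$(t,h/2)$ and then Cover$(t+h/2,h/2)$.

The algorithm uses no future data. Its test accepts exactly when $\kappa(t)\ge Kh$.

## V. Irregular Times and Their Rate

We first bound the distribution of the clearance at a fixed time. Set
$$
A=4(n+1)^2\sigma^{-2}\max\{\|\varrho_0''\|_{L^1},\|\varrho_0'\|_{L^1}^2\}.
$$
Since $\max\varrho_0\ge\frac12$, we have $\|\varrho_0'\|_{L^1}\ge1$, and so $A\ge1$.

**Lemma V.1 (Small clearance is unlikely).** *For every $t$ and every $\varepsilon>0$,*
$$
\mathbb P\big(t\text{ is qualified and }\kappa(t)\le\varepsilon\big)\le A\varepsilon .
$$

*Proof.* We may assume $\varepsilon<1$. We may also assume that $\mathcal S_t$ is not a single point, since otherwise $\kappa=1$ whenever it is defined. Let $\varrho$ be the density of $\omega$ and put $\Phi=4\sum_{j,k}|\partial_j\partial_k\varrho|$. Then $\int\Phi\le A$.

*Step 1: parametrizing by the minimizer.* For $I\subseteq\mathcal I$, let $\mathcal M_I$ be the set of feasible points whose active inequalities are exactly $I$ and whose active gradients are independent. It is a manifold with tangent space $\ker G$. Define
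$$
\Psi_I:\mathcal M_I\times\mathbb R^{\mathcal E\cup I}\times\mathbb R\to\mathbb R^{n+1},\qquad
\Psi_I(x,\lambda,a)=\big(a,\,-\nabla f(x)-ax-G^T\lambda\big).
$$
Its domain has dimension $n+1$, and its second component has differential $-H\,dx-G^Td\lambda-x\,da$. Splitting $\mathbb R^n$ into $\ker G$ and its orthogonal complement makes the differential block triangular. The Jacobian is therefore
$$
\mathcal J=\sqrt{\det GG^T}\;\big|\det(H|_{\ker G})\big|,
$$
where $H$ is restricted as a quadratic form and empty determinants equal one.

Let $\Omega_I$ be the relatively closed set of triples for which $x$ is a minimizer when $\omega=\Psi_I(x,\lambda,a)$. The area formula [17, §3.2] states that, for Borel sets $E$ and Borel functions $w\ge0$,
$$
\int_E(w\circ\Psi_I)\,\mathcal J=\int w(\omega)\,\#\big(E\cap\Psi_I^{-1}(\omega)\big)\,d\omega .
$$
The probability in the lemma is thus at most
$$
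\sum_I\int_{\Omega_I\cap\{\kappa\le\varepsilon\}}(\varrho\circ\Psi_I)\,\mathcal J. \tag{6}
$$

The optimal value is concave in $c$, and every minimizer is a supergradient. So the minimizer is unique for almost every $\omega\in\mathbb R^{n+1}$. Such an $\omega$ has at most one preimage in all the sets $\Omega_I$ together, because independent gradients determine $\lambda$. Hence
$$
\sum_I\int_{\Omega_I}(\Phi\circ\Psi_I)\,\mathcal J\le A. \tag{7}
$$

*Step 2: comparing (6) and (7) along rays.* Fix $I$ and $x$. Foliate the $(\lambda,a)$-space by the parallel lines along which $a$ increases at rate one, each $\lambda_i$ with $i\in I$ increases at rate $\beta$, and the other multipliers stay fixed. Along such a line, $\omega$ moves with velocity $v_x$.

By (4), $D_x$ is positive on $\mathcal S_t\setminus\{x\}$. The line therefore meets $\Omega_I$ in a closed half-line or not at all. Parametrize the half-line by $r\ge0$, with $r=0$ at its endpoint. The margin at parameter $r$ is $\min\{r,1\}$.

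Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $H$ relative to $B_x$ on $\ker G$ at $r=0$. They are non-negative, since $x$ is a minimizer there. By (5),
$$
\mathcal J(r)=\text{const}\cdot\prod_k(\nu_k+r),\qquad \nu(r)=\min\{\nu_1+r,1\},
$$
with $\nu(r)=1$ if $\ker G=\{0\}$. Consequently, $\mathcal J(r)=\nu(r)W(r)$ for a non-decreasing function $W\ge0$, and $\nu(r)\ge\min\{r,1\}$.

Write $\varrho(r)$ and $\Phi(r)$ for the values along the line. By (4), $|\varrho''(r)|\le\Phi(r)$. Since $a$ moves at unit speed, $\varrho(r)$ is supported in an interval of length at most $2\sigma\le1$. If $r\ge0$ and $\varrho(r)>0$, it follows that
$$
\varrho(r)=\int_r^{r+1}(r'-r)\,\varrho''(r')\,dr' .
$$
In this integral, $r'-r\le\nu(r')$ and $W(r)\le W(r')$. Thus, for every $r\ge0$,
$$
W(r)\varrho(r)\le\int_0^\infty\mathcal J\,\Phi\,dr' .
$$

On the half-line, the set $\{\kappa\le\varepsilon\}$ is an interval $[0,r_\varepsilon]$ with $r_\varepsilon\nu(r_\varepsilon)=\varepsilon$. Hence $\int_0^{r_\varepsilon}\nu\,dr\le\varepsilon$, and
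$$
\int_0^{r_\varepsilon}\mathcal J\varrho\,dr=\int_0^{r_\varepsilon}\nu\,W\varrho\,dr\le\varepsilon\int_0^\infty\mathcal J\,\Phi\,dr .
$$
Integrate over the lines and over $x$, and sum over $I$. By (7), the quantity (6) is at most $A\varepsilon$. ∎

The remaining lemmas are deterministic. The first concerns two objectives on the same box.

**Lemma V.2 (Persistence on a box).** *Let $\mathcal Q$ be a product of non-degenerate compact intervals. Let $u\in\mathcal Q$, and let $I$ index the coordinates of $u$ that lie at an endpoint. Suppose that $M\ge1$ and that on $\mathcal Q$*
$$
\begin{gathered}
\|\nabla^2\varphi_0\|,\ \|\nabla^2\varphi_1\|,\ \|\nabla^3\varphi_0\|\le M,\\
|\nabla\varphi_1-\nabla\varphi_0|\le Mh,\qquad\|\nabla^2\varphi_1-\nabla^2\varphi_0\|\le M\sqrt h .
\end{gathered}\tag{8}
$$
*Suppose also that $0<\bar s\le\bar\nu\le1$, that $h\le\bar s\bar\nu/(64M^2)$, and that*
$$
\begin{aligned}
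\varphi_0(u+d)-\varphi_0(u)&\ge\bar s\,(|d|^2+|d_I|_1)&&\text{if }u+d\in\mathcal Q,\\
d^T\nabla^2\varphi_0(u)\,d&\ge\bar\nu|d|^2&&\text{if }d_I=0.
\end{aligned}\tag{9}
$$
*Put $r_0=\bar s/(4M)$. Then:*

*(a) At every point of $\mathcal Q$ within $r_0$ of $u$, the inward partial derivatives of $\varphi_1$ in the coordinates $I$ are positive, and the Hessian of $\varphi_1$ in the other coordinates is at least $\bar\nu/2$.*

*(b) The function $\varphi_1$ has a unique minimizer $w$ on $\mathcal Q$, and $|w-u|\le r_0$ and $w_I=u_I$.*

*Proof.* By (9), the inward derivatives of $\varphi_0$ at $u$ are at least $\bar s$. The derivatives in (a) are therefore at least $\bar s-Mr_0-Mh>0$. The Hessian in (a) is at least
$$
\bar\nu-Mr_0-M\sqrt h\ge\bar\nu-\bar\nu/4-\bar\nu/8\ge\bar\nu/2 .
$$

For (b), let $w=u+d$ be any minimizer of $\varphi_1$, and put $\delta=|d|$. Since $\varphi_1(w)\le\varphi_1(u)$, the bounds (8) give
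$$
\varphi_0(w)-\varphi_0(u)\le Mh\delta. \tag{10}
$$
Together with (9), this yields
$$
\delta\le\frac{Mh}{\bar s}\le\frac{\bar\nu}{64M},\qquad |d_I|\le\frac{Mh\delta}{\bar s}\le\frac{\bar\nu\delta}{64M}.
$$
Separating the coordinates in $I$ from the others, we obtain
$$
d^T\nabla^2\varphi_0(u)d\ge\bar\nu\delta^2-4M|d_I|\delta\ge\tfrac{15}{16}\bar\nu\delta^2 .
$$
As $u$ minimizes $\varphi_0$, we have $\nabla\varphi_0(u)^Td\ge0$. Taylor's formula now gives
$$
\varphi_0(w)-\varphi_0(u)\ge\tfrac{15}{32}\bar\nu\delta^2-\tfrac M6\delta^3\ge\tfrac14\bar\nu\delta^2 .
$$
By (10), $\delta\le4Mh/\bar\nu\le r_0$.

Part (a) then forces $w_I=u_I$, because moving a coordinate in $I$ back to its endpoint would lower $\varphi_1$. All minimizers thus lie in a convex set on which $\varphi_1$ is strictly convex, so there is only one. ∎

Near a qualified point, a moving feasible set can be turned into a fixed box.

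**Lemma V.3 (Straightening the constraints).** *There is $M=(2nL/\gamma)^{O(1)}$ with the following property. Let $x\in\mathcal S_t$ be qualified. Then there are a box $\mathcal Q$, a point $u\in\mathcal Q$, and $C^3$ embeddings $\psi_\theta:\mathcal Q\to\mathcal S_\theta$, defined for $h=|\theta-t|\le1/M$, such that:*

*(a) We have $|\psi_\theta(u)-x|\le Mh$, and $\psi_\theta^{-1}$ is $M$-Lipschitz. The image of $\psi_\theta$ contains all points of $\mathcal S_\theta$ within $1/M$ of $x$.*

*(b) Each inequality $i\in J(x,t)$ is a coordinate, that is, $g_i(\psi_\theta(w),\theta)=w_i$. The other inequalities are inactive on the image. The coordinates of $u$ at an endpoint correspond exactly to the inequalities active at $x$.*

*(c) The functions $\varphi_0=F(\psi_t(\cdot),t)$ and $\varphi_1=F(\psi_\theta(\cdot),\theta)$ satisfy (8).*

*Proof.* Let $J=J(x,t)$. Let the rows of $\Pi$ be an orthonormal basis of the common kernel of the gradients indexed by $J$. Define
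$$
\chi_\theta(z)=\big(g_J(z,\theta),\,\Pi(z-x)\big)\in\mathbb R^n .
$$
The least singular value of $D\chi_t(x)$ is at least $\gamma$. The number $L_1=2nL$ bounds the first three derivatives of $\chi_\theta$, and the Lipschitz constants in time of $\chi_\theta$ and $D\chi_\theta$. Put
$$
r_1=\frac{\gamma}{4L_1},\qquad r_2=\frac{\gamma r_1}{8\sqrt n},\qquad r_3=\frac{r_2}{2L_1}.
$$

If $|z-x|\le r_1$ and $h\le r_3$, then $\|D\chi_\theta(z)-D\chi_t(x)\|\le\gamma/2$, and the inequalities outside $J$ are strict. On this ball, therefore,
$$
|\chi_\theta(z)-\chi_\theta(z')|\ge\tfrac\gamma2|z-z'| .
$$
By the contraction principle, the image of this ball contains the ball of radius $\gamma r_1/2$ about $\chi_\theta(x)$. In particular, it contains the cube of half-side $r_2$ about $u:=\chi_t(x)$. Conversely, $\chi_\theta$ maps the ball $|z-x|\le r_3$ into this cube.

Let $\mathcal Q$ be the part of the cube on which the equality coordinates vanish and the inequality coordinates are non-positive. Drop the equality coordinates, and let $\psi_\theta$ be the restriction of $\chi_\theta^{-1}$ to $\mathcal Q$. This gives (b). It also gives (a), since $|\psi_\theta-\psi_t|\le2L_1h/\gamma$.

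Finally, $\|(D\chi_\theta)^{-1}\|\le2/\gamma$. By the chain rule, the $k$-th derivative of $F\circ\chi_\theta^{-1}$, for $k\le3$, is a fixed polynomial expression in $(D\chi_\theta)^{-1}$ and the derivatives of $\chi_\theta$ and $F$ of orders one to $k$. Assumption II.1, inequality (2), and the bound on $|\psi_\theta-\psi_t|$ now give (c). ∎

**Lemma V.4 (Clearance bounds the lifetime).** *Let $K=2304L^2$ in the box form, and let $K=(2nL/\gamma)^{O(1)}$ be sufficiently large in general. Suppose that $t$ and $\theta$ are qualified, $\kappa(t)>0$, and $|\theta-t|\le\kappa(t)/K$. Let $I$ be the set of inequalities active at the minimizer at time $t$.*

*Then the minimizer at time $\theta$ is unique, and every inequality in $I$ is binding there. The Hessian of its Lagrangian is positive definite on the common kernel of the gradients indexed by $\mathcal E\cup I$.*

*Proof.* Let $x,s,\nu$ refer to time $t$, and put $h=|\theta-t|$. In the box form, apply Lemma V.2 to $F(\cdot,t)$ and $F(\cdot,\theta)$ with $M=3L$, $\bar s=s/4$, and $\bar\nu=\nu$. Its hypotheses follow from (2) and (4).

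In general, take $M$ from Lemma V.3, enlarged so that $M\ge2nL$ and $M\ge\sup|\nabla F|$. Put $K=1024M^6$. Let $y$ be any minimizer at time $\theta$. We first show that $y$ is close to $x$.

Lemma V.3 at $x$ gives a point of $\mathcal S_\theta$ within $Mh$ of $x$, so $F(y,\theta)-F(x,\theta)\le M^2h$. Since $\nabla F$ is $L$-Lipschitz in time,
$$
F(y,t)-F(x,t)\le M^2h+Lh|y-x|\le2M^2h .
$$
Lemma V.3 at $y$ gives $y'\in\mathcal S_t$ within $Mh$ of $y$. By the definition of the margin and (4),
$$
\tfrac s4|y'-x|^2\le F(y',t)-F(x,t)\le3M^2h .
$$
As $h\le s/K$, we conclude that $|y-x|\le M\sqrt{12/K}+M/K\le1/M$. Thus $y=\psi_\theta(w)$ in the chart at $x$, and $w$ minimizes $\varphi_1$ on $\mathcal Q$.

By Lemma V.3(b), the Lagrangian at either time differs in this chart from $\varphi_0$ or $\varphi_1$ by a linear function. Its gradient vanishes at the corresponding minimizer. At that point, therefore, the multipliers of $I$ are the inward partial derivatives, and the Hessian in the chart equals $D\psi^THD\psi$.

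Together with (4) and Lemma V.3(a), this shows that (9) holds with $\bar s=s/(4M^2)$ and $\bar\nu=\nu/(4M^2)$. Our choice of $K$ gives $h\le\bar s\bar\nu/(64M^2)$. Lemma V.2 applies, and its conclusions translate into those claimed. ∎

We can now count the irregular times.

**Theorem V.5.** *Under Assumption II.1,*
$$
\mathbb E\,Z\le AKT=O\big((2nL/\gamma)^{O(1)}\,T/\sigma^2\big).
$$
*In the box form, $Z$ counts all irregular times, and*
$$
\mathbb E\,Z=O\big(n^2L^2T/\sigma^2\big).
$$

*Proof.* Fix $\omega$, and let $\mathcal T$ be the set of qualified times in $(0,T)$.

*Step 1: $\mathcal T$ is open.* Let $t\in\mathcal T$, and let $y_k$ be minimizers at times $\theta_k\to t$. By Lemma V.3(a), the optimal value is upper semicontinuous at $t$. Every limit point $y$ of $(y_k)$ is therefore a minimizer at time $t$. Along a subsequence converging to $y$, eventually $J(y_k,\theta_k)\subseteq J(y,t)$, and $y_k$ is qualified. Hence $\mathcal T$ is open. The same argument shows that the minimizer is continuous on any subinterval of $\mathcal T$ on which it is unique.

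*Step 2: few times are marked.* Call $\theta\in\mathcal T$ *marked* if $\kappa(t)\le K|t-\theta|$ for all $t$ in some open interval with endpoint $\theta$. Given $k$ distinct marked times, the set $\{t\in\mathcal T:\kappa(t)\le\varepsilon\}$ contains $k$ disjoint intervals of length $\varepsilon/K$ once $\varepsilon$ is small. The number of marked times is thus at most
$$
\liminf_{j\to\infty}\ jK\cdot\mathrm{Leb}\{t\in\mathcal T:\kappa(t)\le1/j\}. \tag{11}
$$
The sets involved are Lebesgue measurable in $(t,\omega)$. Indeed, the optimal value is lower semicontinuous, so they are Boolean combinations of projections of Borel sets. By Fatou's lemma, Fubini's theorem, and Lemma V.1, the expectation of (11) is at most $AKT$. In particular, there are almost surely finitely many marked times.

*Step 3: unmarked times are regular.* Suppose that there are finitely many marked times. Every unmarked time of $\mathcal T$ then lies in an open interval $\Delta\subseteq\mathcal T$ free of marked times.

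Each $\theta\in\Delta$ can be approached from either side by times $t$ with $\kappa(t)>K|t-\theta|$. By Lemma V.4, the minimizer at $\theta$ is unique and satisfies the required second-order condition. By Step 1, the minimizer is continuous on $\Delta$. So are its multipliers, because the gradients indexed by $J$ are independent.

It remains to show that the binding set is constant. For $i\in\mathcal I$, the set $O_i=\{t\in\Delta:\lambda_i(t)>0\}$ is open. If it is neither empty nor all of $\Delta$, one of its components has an endpoint $\theta\in\Delta\setminus O_i$. Since $\theta$ is unmarked, that component contains a time $t$ with $\kappa(t)>K|t-\theta|$. Inequality $i$ is active at $t$, so it is binding at $\theta$ by Lemma V.4. This contradicts $\theta\notin O_i$.

Almost surely, then, every qualified irregular time is marked, and $Z$ is at most (11). ∎

In the box form, the optimal trajectory almost surely consists of finitely many regular arcs. Of the behaviors listed in [1], continuous changes of dimension and accumulation points do not occur, and kinks and jumps are polynomially many in expectation.

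*Remark 2.* Discrete controls are also covered. One may impose $x_j^2=1$ on some coordinates and restrict their signs to an arbitrary fixed set of patterns. These coordinates are locally constant on the manifolds $\mathcal M_I$ and in the charts, so the proofs are unchanged.

## VI. Per-Update Complexity

We return to the box form and Algorithm 1.

**Lemma VI.1.** *Every output of Algorithm 1 is within distance $\varepsilon$ of a minimizer of (3) at the current sample.*

*Proof.* Only accepted blocks need an argument. Let $[t,t+h)$ be accepted, and let $\theta$ be a sample in it. Apply Lemma V.2 with $M=3L$, $\bar s=s/4$, and $\bar\nu=\nu$. Put $q=\nu/(2M)$ and
$$
\mathcal C=\{z\in[-1,1]^n: z_I=x_I,\ |z-x|\le r_0\}.
$$

By Lemma V.2(a), $\Gamma_\theta$ leaves the coordinates $I$ of any $z\in\mathcal C$ unchanged. On $\mathcal C$, the Hessian in the other coordinates lies between $\nu/2$ and $M$. Hence $\Gamma_\theta$ is $(1-q)$-Lipschitz on $\mathcal C$. Moreover,
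$$
|\Gamma_\theta(x)-x|=|\Gamma_\theta(x)-\Gamma_t(x)|\le h\le qr_0 ,
$$
so $\Gamma_\theta$ maps $\mathcal C$ into itself.

By Lemma V.2(b), the minimizer at time $\theta$ lies in $\mathcal C$, and it is a fixed point of $\Gamma_\theta$. Since $\mathcal C$ has diameter at most one, $\lceil q^{-1}\ln(1/\varepsilon)\rceil$ steps suffice. ∎

**Theorem VI.2.** *In the box form, under Assumption II.1, Algorithm 1 outputs a point within $\varepsilon$ of a global minimizer at every sample. Its expected number of global solves is*
$$
O\big(n^2L^2T\sigma^{-2}\log(1/\tau)\big).
$$
*Its expected number of gradient steps, averaged over the $T/\tau$ samples, is*
$$
O\big(nL\sigma^{-1}\log(1/\varepsilon)\big).
$$

*Proof.* Accuracy is Lemma VI.1. There are $T/h$ dyadic blocks of length $h$, and their left endpoints are deterministic. By Lemma V.1, each is rejected with probability at most $AKh$. The expected number of rejected blocks of any one length is thus at most $AKT$.

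A block of length $h<1$ is visited only if its parent is rejected. For every $h$, the expected number of visited blocks of length $h$ is therefore at most
$$
\min\{T/h,\ 2AKT\}.
$$
There are $1+\log_2(1/\tau)$ lengths, and each visit takes at most two global solves. This proves the first bound.

On an accepted block, $\nu^2\ge\kappa\ge Kh$. Each of its $h/\tau$ samples then takes at most $1+2M(Kh)^{-1/2}\ln(1/\varepsilon)$ steps. The expected average over all samples is at most
$$
1+2M\ln(1/\varepsilon)\sum_h\min\big\{(Kh)^{-1/2},\ 2A(Kh)^{1/2}\big\}.
$$
The sum over dyadic $h$ splits into two geometric series with ratio $2^{-1/2}$ and terms at most $\sqrt{2A}$. It is therefore at most $10\sqrt A=O(n/\sigma)$. ∎

The augmented Lagrangian of ACOPF has $O(N)$ residuals with $O(p)$ terms each, so one gradient step takes $O(Np)$ floating-point operations. Each test also requires one least eigenvalue. Halving the sampling period doubles the number of samples but adds only $O(AKT)$ to the bound on the global solves. These bounds are amortized over the horizon and do not guarantee that a particular global solve ends within one period.

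## VII. Extremal Instances

We first show that the bound for the box form has the right dependence on all four parameters. The construction lets the minimizer select two coordinates in which the noise is only of order $\sigma/n$. It then runs a fast ripple around a circle in those coordinates.

**Theorem VII.1.** *There is $c_0>0$, depending only on $\varrho_0$, with the following property. For all $n\ge2$, $L\ge1$, $T>0$, and all sufficiently small $\sigma$, some instance in the box form satisfies Assumption II.1 and*
$$
\mathbb E\,Z\ge c_0\,n^2L^2T/\sigma^2 .
$$

*Proof. Step 1: the instance.* For each pair $i<j$ and each choice of signs for the other coordinates, consider the circle
$$
C=\{x: x_i^2+x_j^2=\tfrac14,\ \ x_k=\pm1\ (k\ne i,j)\}.
$$
Distinct circles are at distance at least $\frac12$. Let $d_C$ be the distance to $C$, and let $(R_C,\vartheta_C)$ be polar coordinates in the $(x_i,x_j)$-plane. The tubes $\{d_C\le\frac15\}$ are disjoint, and $0.3\le R_C\le0.7$ in each.

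Fix a smooth function $\eta:[0,\infty)\to[0,1]$ that equals one at zero and nowhere else, and that vanishes on $[\frac1{25},\infty)$. In a tube,
$$
d_C^2=(R_C-\tfrac12)^2+\sum_{k\ne i,j}(x_k\mp1)^2 .
$$
Hence there is an absolute constant $C_1\ge1$ with the following two properties, for $1\le k\le3$. The $k$-th derivative of $\eta(d_C^2)$ has norm at most $C_1$. The $k$-th derivative of $\eta(d_C^2)\cos(m\vartheta_C-\xi)$ has norm at most $C_1m^k$, for every integer $m\ge1$ and every real $\xi$.

Let $m$ be the largest even integer not exceeding $nL/(20C_1\sigma)$, and put $\alpha=L/(2C_1m^3)$. Define
$$
f(x,t)=\sum_C\eta(d_C^2)\Big(-\frac1{2C_1}+\alpha\cos(m\vartheta_C-m^2t)\Big).
$$
Its first three derivatives are at most $\frac12+\frac L2\le L$, and $|\partial_t\nabla f|\le C_1\alpha m^3\le L$. So Assumption II.1 holds. Also $\alpha m^2\ge10\sigma/n$, and $\alpha/\sigma\to0$ as $\sigma\to0$.

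*Step 2: the selected circle.* Write $(a,c)=\sigma(\hat a,\hat c)$, so that the law of $(\hat a,\hat c)$ does not depend on $\sigma$. The norm $|x|$ has the same value on all circles. For a pair $(i,j)$, put $\ell=(\hat c_i^2+\hat c_j^2)^{1/2}$. With the best choice of signs, the minimum of $\hat c^Tx$ on a circle of this pair is
$$
-|\hat c|_1+\big(|\hat c_i|+|\hat c_j|-\ell/2\big).
$$
The bracket lies between $\ell/2$ and $|\hat c_i|+|\hat c_j|$. Almost surely, a single circle $C^*$ attains the least value.

Since $\varrho_0(0)>0$, each entry of $\hat c$ lies in $[-1/n,1/n]$ with probability at least a constant times $1/n$. At least two entries do so with probability at least some $p_0>0$ that is independent of $n$. On this event, $C^*$ has $\ell\le4/n$.

Fix such a vector $(\hat a,\hat c)$ and let $\sigma\to0$. The time-independent part of $f$ attains its minimum exactly on the union of the circles. The remainder of $F$ is $\sigma(\hat a|x|^2/2+\hat c^Tx)+o(\sigma)$, uniformly in $x$ and $t$. Any limit of minimizers therefore lies on the circles and minimizes $\hat c^Tx$ there. For small $\sigma$, all minimizers at all times thus satisfy $\eta(d_{C^*}^2)\ge\frac12$.

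*Step 3: ties.* In the tube of $C^*$, the part of $F$ that depends on the angle is
$$
-\sigma\ell R\cos(\vartheta-\vartheta_0)+\alpha\,\eta(d_{C^*}^2)\cos(m\vartheta-m^2t)
$$
for some fixed $\vartheta_0$. Suppose that $m^2t\equiv m\vartheta_0\pmod{2\pi}$. Then $F$, and the part of the tube inside the box, are invariant under the reflection $\vartheta-\vartheta_0\mapsto\vartheta_0-\vartheta$.

Since $m$ is even, a minimizer with $\vartheta-\vartheta_0\in\{0,\pi\}$ would satisfy
$$
\partial_\vartheta^2F\le\sigma\ell-\alpha m^2/2\le4\sigma/n-5\sigma/n<0,
$$
which is impossible. So there are at least two minimizers, and $t$ is irregular.

The interval $(0,T)$ contains at least $m^2T/(2\pi)-1$ such times. For small $\sigma$, this many irregular times occur with probability at least $p_0/2$. The claim follows from the choice of $m$. ∎

The last proposition shows that none of the ingredients of Theorem V.5 can simply be dropped. Its first part encodes a binary choice in each line of a star, in the spirit of [18].

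**Proposition VII.2.** *Let $T=1$.*

*(a) Without perturbation, an ACOPF instance on a star with $k$ leaves can have $2^k-1$ jumps along one linear load ramp. This happens with $L$ polynomial in $k$ and with every feasible point qualified for $\gamma=\frac13$.*

*(b) If $a=0$ and $\sigma\le\frac14$, instances in the box form with $n=L=1$ can have arbitrarily many irregular times, for every $c\in[-\sigma,\sigma]$.*

*(c) For $n\ge2$, some quadratic instance with $L=9$ has independent constraint gradients at every feasible point and at least $2^{n-2}$ irregular times, for every value of the perturbation.*

*Proof.* (a) Fix $V_0=1$ at the center. Join leaf $i$ to it by a lossless line of admittance $-\mathrm j b_i$, where $b_i=1+2^{-i}$. The leaf injects
$$
P_i=b_i\operatorname{Im}V_i,\qquad Q_i=b_i(|V_i|^2-\operatorname{Re}V_i).
$$
Impose $|V_i|^2=1$ and $Q_i=b_i/5$, and leave $P_i$ free. Then $V_i=(4\pm3\mathrm j)/5$. The Jacobian of these two constraints has determinant at least $6/5$ in absolute value and norm less than $3$. Every feasible point is therefore qualified.

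At the center, place the load $4kt$ and an unconstrained generator with cost $(P_0-2k)^2$, where $P_0=4kt-\sum_iP_i$. The $2^k$ possible values of $\sum_iP_i$ are distinct and lie in $(-2k,2k)$. The minimizer takes the value nearest to $4kt-2k$, so it visits all of them.

(b) For $0<\zeta\le\frac1{10}$, let
$$
f(x,t)=\tfrac\zeta4x^2-(t-\tfrac12)x+\zeta^3\cos(x/\zeta).
$$
Assumption II.1 holds with $L=1$. Up to a function of $t$,
$$
F=\tfrac\zeta4(x-x_0)^2+\zeta^3\cos(x/\zeta),\qquad x_0=2(t-\tfrac12-c)/\zeta .
$$
The center $x_0$ sweeps $[-\frac12,\frac12]$ during $(0,1)$. Whenever $x_0\in2\pi\zeta\mathbb Z$ in this range, $F$ is even about $x_0$ and $F''(x_0)=-\zeta/2<0$. Its minimizers on $\mathbb R$ lie within $3\zeta$ of $x_0$, hence in the box, and they come in pairs. This gives at least $1/(2\pi\zeta)-1$ irregular times.

(c) Take $f=x_{n-1}x_n$ with the constraints
$$
x_1=2t-1,\qquad x_{j+1}=2x_j^2-1\ \ (1\le j\le n-2),\qquad x_n^2=1 .
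$$
At feasible points, the constraint Jacobian is triangular with non-zero diagonal. There are two feasible points at each time, and they tie exactly when $x_{n-1}=-c_n$. The coordinate $x_{n-1}$ is the Chebyshev polynomial of degree $2^{n-2}$ evaluated at $2t-1$. Since $|c_n|<1$, there are $2^{n-2}$ ties. ∎

## VIII. Conclusions

The globally optimal trajectory of ACOPF can have exponentially many pieces. After one small random perturbation of the linear and quadratic cost terms, the expected number of kinks and jumps of the penalized problem is $O(n^2L^2T/\sigma^2)$, and this order is optimal among smooth objectives on a box. The same analysis tells an on-line method how long it may rely on local steps, which gives global tracking without assuming a PL inequality.

For hard network constraints, the bound covers the qualified times. It remains open whether perturbing the constraints as well yields a polynomial bound for all times.
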